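# Provable robustness against all $l_p$-perturbations beyond linear regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Croce & Hein (2020) showed that $l_1$- and $l_\infty$-guarantees with radii $\epsilon_1$ and $\epsilon_\infty$ yield a dimension-free guarantee for every $l_p$-norm, provided that both balls lie in one linear region of the network. We remove this assumption. Every classifier can be post-processed so that, wherever it was robust in the two balls, it has $l_p$-robustness at least $\frac12p^{1/p}q^{1/q}\epsilon_1^{1/p}\epsilon_\infty^{1/q}$ for all $p$, where $\frac1p+\frac1q=1$. Wherever the earlier theorem applies, its guarantee is kept. For $p=2$ we obtain $\sqrt{\epsilon_1\epsilon_\infty}$, as for affine classifiers. The constant is optimal for every $p$, and the post-processing cannot be omitted. For interval bound certificates it amounts to doubling the width of the network. For certificates from the optimal layer-wise convex relaxation with inverse polynomial margin, it takes polynomial time at every fixed depth.

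## 1 Introduction

Small changes of the input can alter the decision of a neural network (Szegedy et al., 2014), which has motivated methods that prove the absence of such changes in an $l_p$-ball. These include mixed integer programming (Tjeng et al., 2019), convex relaxations (Ehlers, 2017; Wong & Kolter, 2018; Zhang et al., 2018) and interval bound propagation, or IBP (Mirman et al., 2018; Gowal et al., 2018). Each certificate concerns one norm. Networks can be trained to have certificates for several norms (Jiang et al., 2026), but an attacker may still choose another one.

Croce & Hein (2020) obtained guarantees for all $p$ from just two norms. An affine classifier which is robust in an $l_1$-ball and an $l_\infty$-ball is robust in their convex hull, and they computed the largest $l_p$-ball in this hull. For a ReLU network their theorem requires that no hidden unit changes sign in either ball, a condition that the verifiers above do not impose. They asked whether their ideas can be combined with other certification methods. Later they conjectured that the conclusion remains approximately true for neural networks (Croce & Hein, 2022). The full hull is out of reach in general, since Tramèr & Boneh (2019) gave a distribution on which robustness is possible in the union but not in the hull. To our knowledge, the best general guarantee without local linearity is the largest $l_p$-ball in the union, whose radius tends to $\epsilon_\infty$ as the dimension grows.

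In this paper we obtain dimension-free guarantees for all $p$ with no assumption on linear regions. First, we show that for nonlinear classifiers the Minkowski sum of the balls takes the place of their convex hull, and we compute the resulting radii exactly. Then we construct from any classifier a new one which has the guarantees for all $p$ at once. We make the construction efficient for convex relaxations and for IBP, which answers the question of Croce & Hein for these methods. Finally, we show that the radii are optimal and that, unless P = NP, no efficient construction works for all robust points.

The principle that well separated classes admit a robust classifier is known (Bhagoji et al., 2019; Yang et al., 2020). Tramèr (2022) used it to turn robust detectors into robust but inefficient classifiers. Our contributions are the exact separation implied by two norms and the efficient constructions.

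## 2 Robustness guarantees of ReLU networks

A classifier $f:\mathbb R^d\to\mathbb R^K$ *decides* $c$ at $y$ if $f_c(y)>f_{c'}(y)$ for all $c'\ne c$. Let $\Omega_c$ be the set of such $y$. The $l_p$-robustness $\mathbf r_p(f,x)$ at a point $x$ of class $c$ is the $l_p$-distance from $x$ to $\mathbb R^d\setminus\Omega_c$.

Let $B_1$ and $B_\infty$ be the closed $l_1$- and $l_\infty$-balls of radii $\epsilon_1$ and $\epsilon_\infty$ around the origin. Put
$$U=B_1\cup B_\infty,\qquad C=\operatorname{conv}U,\qquad X_c=\{x: x+U\subseteq\Omega_c\}.$$
Thus $X_c$ consists of the points at which $f$ decides $c$ robustly in both balls. We assume that $k=\epsilon_1/\epsilon_\infty$ lies in $(1,d)$, so that neither ball contains the other. Unless stated otherwise, $p\in(1,\infty)$ and $\frac1p+\frac1q=1$.

### 2.1 Guarantees inside a linear region

Let $\sigma(t)=\max\{0,t\}$. A ReLU network with $L\ge1$ hidden layers of widths $n_l\le n$ is given by $f^{(0)}(x)=x$,
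$$g^{(l)}=W^{(l)}f^{(l-1)}+b^{(l)},\qquad f^{(l)}=\sigma(g^{(l)}),\qquad f=g^{(L+1)}.$$
Let $Q(x)$ be the set of inputs at which all hidden pre-activations have the same sign in $\{-1,0,1\}$ as at $x$. By induction over the layers, $Q(x)$ is defined by linear equations and strict linear inequalities, and $f$ is affine on it. Put
$$X_c^{\rm lin}=\{x: x+U\subseteq Q(x)\cap\Omega_c\}\subseteq X_c .$$
For fixed radii, the result we extend reads as follows.

**Theorem 2.1 (Croce & Hein, 2020).** *The largest $l_p$-balls around the origin contained in $U$ and in $C$ have the respective radii*
$$\Upsilon_p=\Big(\epsilon_\infty^p+\frac{(\epsilon_1-\epsilon_\infty)^p}{(d-1)^{p-1}}\Big)^{1/p},\qquad \Phi_p=\frac{\epsilon_1}{\big(\lfloor k\rfloor+(k-\lfloor k\rfloor)^q\big)^{1/q}}.$$
*If $x\in X_c^{\rm lin}$, then $f$ decides $c$ on $x+C$, and so $\mathbf r_p(f,x)\ge\Phi_p$.*

For integer $k$ one has $\Phi_p=\epsilon_1^{1/p}\epsilon_\infty^{1/q}$.

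### 2.2 Guarantees across linear regions

We recall two verifiers. Write $w_{cc'}=W_c^{(L+1)}-W_{c'}^{(L+1)}$ and $b_{cc'}=b_c^{(L+1)}-b_{c'}^{(L+1)}$.

**Convex relaxation.** For a compact interval $I$, let $\chi_I$ be the affine function which agrees with $\sigma$ at the endpoints of $I$, taken constant if $I$ is a point. For a polytope $S$ of inputs, set $P_0(S)=S$ and
$$Z_l=W^{(l)}P_{l-1}(S)+b^{(l)},\qquad P_l(S)=\bigcup_{\zeta\in Z_l}\ \prod_{j=1}^{n_l}\big[\sigma(\zeta_j),\ \chi_{I_j^*}(\zeta_j)\big],\tag{1}$$
where $I_j^*$ is the projection of $Z_l$ on coordinate $j$. By convexity of $\sigma$, the set $P_l(S)$ contains $f^{(l)}(S)$ and increases with $S$.

For $\gamma>0$, let $X_c^{\rm LP}(\gamma)$ be the set of $x$ such that
$$\langle w_{cc'},y\rangle+b_{cc'}\ge\gamma\quad\text{for all }c'\ne c\text{ and all }y\in P_L(x+B_1)\cup P_L(x+B_\infty).$$
This is the relaxation of Ehlers (2017) with optimal intermediate bounds. It is at least as tight as the methods of Wong & Kolter (2018) and Zhang et al. (2018), see Salman et al. (2019).

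**Interval bound propagation.** Let $W_+$ and $W_-$ be the entrywise positive and negative parts of $W$, so that $W=W_+-W_-$. For $\delta\in\mathbb R^{n_1}$, start from $\underline g^{(1)}=g^{(1)}(x)-\delta$ and $\overline g^{(1)}=g^{(1)}(x)+\delta$, and set
$$\begin{aligned}\underline g^{(l)}&=W^{(l)}_+\sigma(\underline g^{(l-1)})-W^{(l)}_-\sigma(\overline g^{(l-1)})+b^{(l)},\\ \overline g^{(l)}&=W^{(l)}_+\sigma(\overline g^{(l-1)})-W^{(l)}_-\sigma(\underline g^{(l-1)})+b^{(l)},\\ F_{cc'}(x;\delta)&=\langle (w_{cc'})_+,\sigma(\underline g^{(L)})\rangle-\langle (w_{cc'})_-,\sigma(\overline g^{(L)})\rangle+b_{cc'}.\end{aligned}\tag{2}$$
The exact first-layer radii of the two balls are $\delta^1_j=\epsilon_1\|W^{(1)}_j\|_\infty$ and $\delta^\infty_j=\epsilon_\infty\|W^{(1)}_j\|_1$. Let $X_c^{\rm IBP}$ be the set of $x$ with $F_{cc'}(x;\delta^1)>0$ and $F_{cc'}(x;\delta^\infty)>0$ for all $c'\ne c$.

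Both $X_c^{\rm LP}(\gamma)$ and $X_c^{\rm IBP}$ are subsets of $X_c$. For the network itself, membership in them guarantees nothing beyond $\Upsilon_p$.

**Proposition 2.1.** *For every $\eta>0$ there is a network with two hidden units such that $0\in X_1^{\rm IBP}\cap X_1^{\rm LP}(\eta)$ and $\mathbf r_p(f,0)\le\Upsilon_p+2\eta$ for all $p$.*

An extension of Theorem 2.1 to these certificates must therefore change the classifier.

## 3 Minimal $l_p$-norm of the complement of sums of $l_1$- and $l_\infty$-balls

Let $x\in X_c$ and $x'\in X_{c'}$ with $c\ne c'$. The sets $x+U$ and $x'+U$ are disjoint, which means that
$$x-x'\notin U+U=2B_1\cup2B_\infty\cup(B_1+B_\infty).\tag{3}$$
The last set appears because the $l_1$-ball around one point has to avoid the $l_\infty$-ball around the other. It contains large $l_p$-balls in every dimension. For $s,t\ge0$ write $M(s,t)=sB_1+tB_\infty$. The following computation is of a kind familiar from real interpolation (Bergh & Löfström, 1976).

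**Proposition 3.1.** *It holds*
$$\inf_{z\notin M(s,t)}\|z\|_p=\min_{m=1,\dots,d}\frac{s\epsilon_1+mt\epsilon_\infty}{m^{1/q}}\ \ge\ (ps\epsilon_1)^{1/p}(qt\epsilon_\infty)^{1/q}.$$

In particular, $M(\frac12,\frac12)$ contains the $l_p$-ball of radius
$$\Psi_p=\min_{m=1,\dots,d}\frac{\epsilon_1+m\epsilon_\infty}{2m^{1/q}}\ \ge\ \kappa_p\,\epsilon_1^{1/p}\epsilon_\infty^{1/q},\qquad \kappa_p=\tfrac12p^{1/p}q^{1/q}.$$
Here $\frac12<\kappa_p\le1$ and $\kappa_2=1$. The next theorem takes all three sets in (3) into account.

**Theorem 3.1.** *Let $R_p=\frac12\inf_{z\notin U+U}\|z\|_p$. Then $R_p=\frac{\epsilon_\infty}{2}\min_{m=1,\dots,d}a_m^{1/p}$, where*
$$a_m=\begin{cases}\dfrac{(k+m)^p}{m^{p-1}}+\dfrac{(k-m)^p}{(d-m)^{p-1}}&\text{if }m\le k,\\[3mm] 2^p+\dfrac{(k+m-2)^p}{(m-1)^{p-1}}&\text{if }m>k.\end{cases}$$
*Moreover $\Psi_p\le R_p\le\Phi_p$ and $R_p^p\le\Psi_p^p+\max\{\epsilon_\infty^p,\epsilon_1^pd^{1-p}\}$. In particular:*

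- *If $k$ is an integer, then $\Psi_2=R_2=\Phi_2=\sqrt{\epsilon_1\epsilon_\infty}$.*
- *If $p$ is fixed, $k\to\infty$ and $d/k\to\infty$, then $R_p/(\epsilon_1^{1/p}\epsilon_\infty^{1/q})\to\kappa_p$.*

By (3), this already gives a guarantee for the unmodified classifier. No perturbation of $l_p$-norm less than $2R_p$ moves a point of $X_c$ to a point which is certified in both balls for another class. In the next section we turn this separation into robust decisions.

## 4 Universal provable robustness without linear regions

A parameter $\tau\in[\frac12,1)$ specifies which fraction of the two original radii is kept. Define
$$E_\tau=\tau B_1\ \cup\ \tau B_\infty\ \cup\ \Big(M(\tfrac12,\tfrac12)\cap M(1-\tau,1)\cap M(1,1-\tau)\Big).\tag{4}$$
Then $E_\tau\subseteq C$ and $E_{1/2}=\frac12(B_1+B_\infty)$.

**Theorem 4.1.** *Let $f$ be any classifier. There is a classifier $\tilde f$, depending only on $f,\epsilon_1,\epsilon_\infty$ and $\tau$, with the following properties for all $x$ and $c$.*

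*(i) If $x\in X_c$, then $\tilde f$ decides $c$ on $x+E_\tau$. Hence $\mathbf r_1(\tilde f,x)\ge\tau\epsilon_1$, $\mathbf r_\infty(\tilde f,x)\ge\tau\epsilon_\infty$ and, for all $p\in(1,\infty)$,*
$$\mathbf r_p(\tilde f,x)\ \ge\ \kappa_p\,\epsilon_1^{1/p}\epsilon_\infty^{1/q}\,\min\big\{1,\ 2(1-\tau)^{1/p},\ 2(1-\tau)^{1/q}\big\}.\tag{5}$$
*For $\tau=\frac12$ the minimum equals $1$, and in fact $\mathbf r_p(\tilde f,x)\ge\Psi_p$.*

*(ii) If $f$ decides $c$ on $x+C$, then so does $\tilde f$, and $\mathbf r_p(\tilde f,x)\ge\Phi_p$.*

Part (ii) keeps the whole guarantee of Theorem 2.1, and part (i) covers all other robust points. For example, $\tau=\frac34$ gives the $l_1$-, $l_2$- and $l_\infty$-radii $\frac34\epsilon_1$, $\sqrt{\epsilon_1\epsilon_\infty}$ and $\frac34\epsilon_\infty$ simultaneously. On every labelled data set, the robust error of $\tilde f$ with respect to $E_\tau$ is at most that of $f$ with respect to $U$. We make no claim about $\tilde f$ at other points, so its clean error may differ from that of $f$.

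To choose between classes $c$ and $c'$ at an input $z$, the construction lets two players perturb $z$, one in each norm:
$$\max_{u\in sB_1}\ \min_{v\in(1-t)B_\infty}\ \operatorname{sign}(f_c-f_{c'})(z+u+v).\tag{6}$$
If $z\in X_c+M(s,t)$, the first player wins by undoing the $l_1$-part of the perturbation. If $z\in X_{c'}+M(1-s,1-t)$, the second player wins by undoing the $l_\infty$-part.

The game (6) is nonconvex. Access to a verifier does not immediately help, because the classifier sees only $z$ and not the certified point from which $z$ originates. We show that the game can nevertheless be replaced by a linear program. Margins are measured against the scale
$$\Lambda=\max_j(\delta_j^1+\delta_j^\infty)\cdot\prod_{l=2}^L\max_j\|W_j^{(l)}\|_1\cdot\max_{c\ne c'}\|w_{cc'}\|_1 .$$

**Theorem 4.2.** *Let $f$ be a ReLU network and $\gamma>0$. There is a classifier $\tilde f$ which satisfies the conclusions of Theorem 4.1(i) at every $x\in X_c^{\rm LP}(\gamma)$ and those of Theorem 4.1(ii) at every $x\in X_c^{\rm lin}$. It is evaluated by $O(K^2)$ linear programs. For fixed $L$ and rational data, the evaluation takes time polynomial in the input length and in $\Lambda/\gamma$.*

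In the proof each player announces an interval for every unit, and the unit is replaced by the chord of $\sigma$ over the intersection of the two intervals. This chord is admissible in the relaxations of both players. Allowing mixtures of announcements, through the disjunctive formulation of Balas (1998), makes the game bilinear. The general idea of extracting a decision procedure from two incompatible certificates is known in proof complexity as feasible interpolation (Krajíček, 1997; Pudlák, 1997).

The degree of the polynomial in Theorem 4.2 grows with $L$. For IBP there is a much cheaper construction at every depth.

**Theorem 4.3.** *Let $f$ be a ReLU network. For $\tau=\frac12$, the classifier*
$$\tilde f_c(z)=\min_{c'\ne c}F_{cc'}\Big(z;\ \frac{\delta^\infty-\delta^1}{2}\Big)\tag{7}$$
*satisfies the conclusions of Theorem 4.1(i) at every $x\in X_c^{\rm IBP}$. The functions in the minimum are the outputs of one ReLU network with $L$ hidden layers of widths $2n_l$. For general $\tau$, it suffices to combine $f$ and five such networks by minima and maxima. One additional linear program gives the conclusions of Theorem 4.1(ii) on $X_c^{\rm lin}$.*

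The radii in (7) can be negative, so that a lower bound in (2) may exceed the upper bound. Such reversed intervals go back to Kaucher (1980). No retraining is involved.

## 5 Optimality of the guarantees

### 5.1 Comparison for common values of $\epsilon_p$

Table 1 evaluates the formulas at radii used by Croce & Hein (2020; 2022). The new $l_2$-radius is about three times the one given by the union. To three decimals it equals the radius previously available inside a linear region.

**Table 1:** Guaranteed $l_2$-radii. The last column holds for every $\tau\le\frac34$.

| dataset | $d$ | $\epsilon_1$ | $\epsilon_\infty$ | $f$ on $X_c$: $\Upsilon_2$ | $f$ on $X_c^{\rm lin}$: $\Phi_2$ | $\tilde f$ on $X_c$: (5) |
|---|---|---|---|---|---|---|
| MNIST | 784 | 1 | 0.1 | 0.105 | 0.316 | 0.316 |
| CIFAR-10 | 3072 | 2 | 2/255 | 0.037 | 0.125 | 0.125 |
| CIFAR-10 | 3072 | 12 | 8/255 | 0.218 | 0.614 | 0.614 |
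| ImageNet | 150528 | 255 | 4/255 | 0.657 | 2.000 | 2.000 |

### 5.2 Limits of any post-processing

For a single norm, the best possible radius is exactly $R_p$, in every dimension.

**Theorem 5.1.** *(a) For every classifier $f$ and every $p$, some classifier has $l_p$-robustness at least $R_p$ for class $c$ at all points of $X_c$, for all $c$.*

*(b) For every $R>R_p$ there are a network with six hidden units and points $x\in X_1^{\rm IBP}$, $x'\in X_2^{\rm IBP}$ such that no classifier has $l_p$-robustness at least $R$ at both, for their respective classes.*

*(c) Let $(1-\tau)k$ be an integer and $r>\sqrt{4(1-\tau)\epsilon_1\epsilon_\infty+\epsilon_1^2/d}$. There are a network and points of the same kind such that no classifier has $l_1$-robustness at least $\tau\epsilon_1$ at $x$ and $l_2$-robustness at least $r$ at $x'$.*

By (b) and Theorem 3.1, the constant $\kappa_p$ cannot be increased for any $p$. By (b) and (c), for $p=2$ the dependence of (5) on $\tau$ is also optimal among dimension-free bounds. In particular, some loss in the original radii is unavoidable.

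The restriction to verified points in Theorem 4.2 cannot be dropped either, even at fixed depth and for radii far below $\sqrt{\epsilon_1\epsilon_\infty}=\epsilon_\infty k^{1/2}$.

**Proposition 5.1.** *Fix $\theta\in(0,\frac12]$. Suppose that a polynomial-time algorithm, given a network with three hidden layers, the radii and a point $z$, outputs $c$ whenever the $l_2$-distance from $z$ to $X_c$ is less than $\epsilon_\infty k^\theta$. Then* P = NP.

## 6 Conclusion

Robustness in an $l_1$-ball and an $l_\infty$-ball can be converted into dimension-free robustness in all $l_p$-norms, however many linear regions the balls meet. We determined the optimal radii and gave efficient conversions for convex relaxations and IBP. It remains open whether the conversion for convex relaxations can be made polynomial in the depth as well.

## A Minimal $l_p$-norm of the complement of sums of $l_1$- and $l_\infty$-balls

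Let $\Sigma_m(z)$ be the sum of the $m$ largest absolute values of the entries of $z$, with $\Sigma_0=0$.

### A.1 Proof of Proposition 3.1

The $l_1$-distance from $z$ to $tB_\infty$ is
$$\sum_i\sigma(|z_i|-t\epsilon_\infty)=\max_{0\le m\le d}\big(\Sigma_m(z)-mt\epsilon_\infty\big).$$
Therefore
$$z\notin M(s,t)\iff \Sigma_m(z)>s\epsilon_1+mt\epsilon_\infty\ \text{ for some }m\in\{1,\dots,d\}.\tag{8}$$
Hölder's inequality gives $\Sigma_m(z)\le m^{1/q}\|z\|_p$, with equality if $z$ has $m$ equal entries and is zero elsewhere. This proves the formula. The lower bound follows from the weighted AM–GM inequality $a+b\ge(pa)^{1/p}(qb)^{1/q}$, with $a=s\epsilon_1$ and $b=mt\epsilon_\infty$. $\square$

### A.2 Proof of Theorem 3.1

By scaling, assume $\epsilon_\infty=1$ and $\epsilon_1=k$. By (3) and (8), $z\notin U+U$ if and only if, for some $m$, the inequalities
$$\Sigma_1(z)\ge2,\qquad\Sigma_m(z)\ge k+m,\qquad\Sigma_d(z)\ge2k\tag{9}$$
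all hold strictly. By homogeneity, allowing equality does not change the infimum of $\|z\|_p$.

Fix $m$ and define $v\in\mathbb R^d$ as follows.

- If $m\le k$, it has $m$ entries $\frac{k+m}m$, followed by $d-m$ entries $\frac{k-m}{d-m}$.
- If $m>k$, it has one entry $2$, then $m-1$ entries $\frac{k+m-2}{m-1}$, and then zeros.

In both cases $v$ is nonnegative and nonincreasing, satisfies (9), and has $\|v\|_p^p=a_m$.

Let $z$ satisfy (9), without loss of generality with $z_1\ge\dots\ge z_d\ge0$. Put $v_{d+1}=0$. Convexity and summation by parts give
$$\|z\|_p^p-\|v\|_p^p\ \ge\ p\sum_{i=1}^d v_i^{p-1}(z_i-v_i)=p\sum_{i=1}^d\big(v_i^{p-1}-v_{i+1}^{p-1}\big)\big(\Sigma_i(z)-\Sigma_i(v)\big).$$
The first factor in each summand is nonnegative. It can be nonzero only for $i\in\{m,d\}$ if $m\le k$, and only for $i\in\{1,m\}$ if $m>k$. At these indices $v$ satisfies a constraint of (9) with equality, so the second factor is nonnegative too. Hence $v$ is a minimizer, and the formula for $R_p$ follows.

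The inclusions $2M(\frac12,\frac12)\subseteq U+U\subseteq2C$ give $\Psi_p\le R_p\le\Phi_p$. For integer $k$ we have $\Psi_2\ge\sqrt k=\Phi_2$, so the three radii coincide.

Now let $m$ attain the minimum defining $\Psi_p$, so that $(2\Psi_p)^p=(k+m)^p/m^{p-1}$. If $m\le k$, then $\frac{k-m}{d-m}\le\frac kd$, and thus $a_m\le(2\Psi_p)^p+k^pd^{1-p}$. If $m>k$, then $\frac{k+m-2}{m-1}\le\frac{k+m}m$, and thus $a_m\le(2\Psi_p)^p+2^p$. This proves the upper bound on $R_p^p$.

In the stated limit, $m=\lceil(p-1)k\rceil$ is eventually at most $d$, and this choice together with Proposition 3.1 shows $\Psi_p/k^{1/p}\to\kappa_p$. Since $\max\{1,k^pd^{1-p}\}=o(k)$, the same limit holds for $R_p$. $\square$

## B Universal provable robustness without linear regions

### B.1 From separators to classifiers

Let $V_c\subseteq X_c$ for $c=1,\dots,K$. For $s,t\in[0,1]$ and $c\ne c'$, an *$(s,t)$-separator* for $(c,c')$ is a function which is positive on $V_c+M(s,t)$ and negative on $V_{c'}+M(1-s,1-t)$. The three theorems use different separators and share the following steps.

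**Step 1: robustness in $E_\tau$.** Denote the three sets in the union (4) by $E^1,E^2,E^3$. Fix $c\ne c'$. For $i,j\in\{1,2\}$ let $G_{ij}=f_c-f_{c'}$. For the other pairs let $G_{ij}$ be an $(s,t)$-separator with the following parameters.

| $(i,j)$ | $(1,3)$ | $(3,1)$ | $(2,3)$ | $(3,2)$ | $(3,3)$ |
|---|---|---|---|---|---|
| $(s,t)$ | $(\tau,0)$ | $(1-\tau,1)$ | $(0,\tau)$ | $(1,1-\tau)$ | $(\frac12,\frac12)$ |

In each column, $E^i\subseteq M(s,t)$ and $E^j\subseteq M(1-s,1-t)$. Also $E^1,E^2\subseteq U$. Thus every $G_{ij}$ is positive on $V_c+E^i$ and negative on $V_{c'}+E^j$. It follows that
$$G^{cc'}=\max_i\min_jG_{ij}$$
is positive on $V_c+E_\tau$ and negative on $V_{c'}+E_\tau$. For $\tau=\frac12$ we have $E_\tau=E^3$ and simply take $G^{cc'}=G_{33}$.

Set $\tilde f_c=\min_{c'\ne c}G^{cc'}$. On $V_c+E_\tau$ we have $\tilde f_c>0$ and $\tilde f_{c'}\le G^{c'c}<0$ for all $c'\ne c$. So $\tilde f$ decides $c$ there. The radii in Theorem 4.1(i) follow from (4) and Proposition 3.1.

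**Step 2: keeping the convex hull.** We claim that $2C\subseteq C+U$. Indeed, $C=\bigcup_{\lambda\in[0,1]}M(\lambda,1-\lambda)$. For $\lambda\ge\frac12$,
$$M(2\lambda,2-2\lambda)=M(2\lambda-1,2-2\lambda)+B_1\subseteq C+B_1,$$
and for $\lambda\le\frac12$ one splits off $B_\infty$ in the same way.

Let $H_c$ be sets with $H_c+C\subseteq\Omega_c$. Redefine $\tilde f=f$ on $\bigcup_c(H_c+C)$. Then $\tilde f$ decides $c$ on $H_c+C$.

The guarantee of Step 1 is preserved. Otherwise $x+C$ would meet $x'+E_\tau$ for some $x\in H_c$, $x'\in V_{c'}$ and $c'\ne c$. As $E_\tau\subseteq C$, this gives $x'-x\in2C\subseteq C+U$. Then $x+C\subseteq\Omega_c$ meets $x'+U\subseteq\Omega_{c'}$, which is impossible.

**Step 3: the cost of Step 2 for $H_c=X_c^{\rm lin}$.** We have $z\in X_c^{\rm lin}+C$ if and only if $f$ decides $c$ at $z$ and some $x\in z+C$ satisfies $x+U\subseteq Q(z)\cap\Omega_c$. This holds because $Q(x)=Q(z)$ in either case.

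An inequality $\langle w,y\rangle+a>0$ holds for all $y\in x+U$ exactly when
$$\langle w,x\rangle+a>\max\{\epsilon_1\|w\|_\infty,\ \epsilon_\infty\|w\|_1\}.$$
A nontrivial linear equation never holds on all of $x+U$. Finally, $x\in z+C$ means that $x=z+u+v$ with $\|u\|_1/\epsilon_1+\|v\|_\infty/\epsilon_\infty\le1$. One linear program, which maximizes the smallest slack in the strict inequalities, therefore decides membership.

### B.2 Proof of Theorem 4.1

Put $\mathcal A_0=sB_1$ and $\mathcal B_0=(1-t)B_\infty$. Cancelling the $l_1$-part, respectively the $l_\infty$-part, of the perturbation shows that
$$\begin{aligned}z\in x+M(s,t)&\ \Longrightarrow\ z+u+\mathcal B_0\subseteq x+B_\infty\ \text{ for some }u\in\mathcal A_0,\\ z\in x'+M(1-s,1-t)&\ \Longrightarrow\ z+\mathcal A_0+v\subseteq x'+B_1\ \text{ for some }v\in\mathcal B_0.\end{aligned}\tag{10}$$
Hence (6) equals $1$ on $X_c+M(s,t)$ and $-1$ on $X_{c'}+M(1-s,1-t)$, so it is a separator for the sets $V_c=X_c$. Apply Steps 1 and 2 with $H_c=\{x:x+C\subseteq\Omega_c\}$. $\square$

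### B.3 Proof of Theorem 4.2

By Section B.1, it suffices to evaluate an $(s,t)$-separator for the sets $V_c=X_c^{\rm LP}(\gamma)$ by one linear program.

If $\Lambda=0$, then $f_c-f_{c'}$ is constant and is itself a separator. Otherwise, use the positive homogeneity of $\sigma$ to rescale the layers so that each factor in $\Lambda$ equals $1$. This replaces $\gamma$ by $\gamma/\Lambda$, and we assume it has been done. Put
$$N=\lceil2^L/\gamma\rceil,\qquad\eta_l=(2^l-1)/N,$$
so that $\eta_0=0$, $\eta_l=2\eta_{l-1}+1/N$ and $\eta_L<\gamma$. All distances below are $l_\infty$-distances.

Fix $z$. For $l=0,\dots,L$ we construct nonempty polytopes $\mathcal A_l,\mathcal B_l$ and a map $Y_l$ on $\mathcal A_l\times\mathcal B_l$, affine in each argument, with three properties.

1. If $l\ge1$, all values of $Y_l$ are within distance $1$ of $f^{(l)}(z)$.
2. For every $u\in\mathcal A_0$ there is $\mu\in\mathcal A_l$ such that $Y_l(\mu,\nu)$ is within distance $\eta_l$ of $P_l(z+u+\mathcal B_0)$ for all $\nu\in\mathcal B_l$.
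3. For every $v\in\mathcal B_0$ there is $\nu\in\mathcal B_l$ such that $Y_l(\mu,\nu)$ is within distance $\eta_l$ of $P_l(z+\mathcal A_0+v)$ for all $\mu\in\mathcal A_l$.

For $l=0$, take $\mathcal A_0,\mathcal B_0$ from Section B.2 and $Y_0(u,v)=z+u+v$.

**Construction of level $l$.** Let $T=W^{(l)}Y_{l-1}+b^{(l)}$. All values of $T$ are within distance $1$ of $g^{(l)}(z)$. For $l=1$ this follows from $\delta_j^1+\delta_j^\infty\le1$, and for $l>1$ from property 1.

A *grid interval* of unit $j$ is a closed interval, possibly a point, with endpoints in $\{g_j^{(l)}(z)+i/N: i=-N,\dots,N\}$. For grid intervals $I,J$ define
$$\begin{aligned}\mathcal A^{jI}&=\{\mu\in\mathcal A_{l-1}:T_j(\mu,\nu)\in I\text{ for all }\nu\in\mathcal B_{l-1}\},\\ \mathcal B^{jJ}&=\{\nu\in\mathcal B_{l-1}:T_j(\mu,\nu)\in J\text{ for all }\mu\in\mathcal A_{l-1}\}.\end{aligned}$$
An element of $\mathcal A_l$ consists of a base point $\mu\in\mathcal A_{l-1}$ and, for each unit $j$, a representation of this same point as a convex combination
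$$\mu=\sum_I\alpha_{jI}\,\mu_{jI},\qquad\mu_{jI}\in\mathcal A^{jI}\ \text{ whenever }\alpha_{jI}>0 .$$
Its coordinates are $\mu$, the weights $\alpha_{jI}$ and the products $\hat\mu_{jI}=\alpha_{jI}\mu_{jI}$, which are zero when the weight is zero. Define $\mathcal B_l$ in the same way by representations $\nu=\sum_J\beta_{jJ}\nu_{jJ}$ with $\nu_{jJ}\in\mathcal B^{jJ}$. Both sets are bounded. They are nonempty because the largest grid interval imposes no constraint. We give linear descriptions of them below.

Whenever $\alpha_{jI}\beta_{jJ}>0$, the definitions imply
$$T_j(\mu_{jI},\nu_{jJ})\in I\cap J.\tag{11}$$
Set
$$Y_{l,j}=\sum_{I,J:\ I\cap J\ne\emptyset}\alpha_{jI}\beta_{jJ}\ \chi_{I\cap J}\big(T_j(\mu_{jI},\nu_{jJ})\big).$$
The function $\chi_{I\cap J}\circ T_j$ is affine in each argument. Hence each summand is a bilinear form in $(\alpha_{jI},\hat\mu_{jI})$ and $(\beta_{jJ},\hat\nu_{jJ})$, and $Y_l$ is bilinear.

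**Property 1.** By (11), $Y_{l,j}$ is a convex combination of values of $\sigma$ at grid points. These values are within distance $1$ of $f_j^{(l)}(z)$.

**Properties 2 and 3.** The construction is symmetric in the two players, so we prove property 2. Given $u$, take $\mu$ from property 2 at level $l-1$. Let $Z_l$ and $I_j^*$ be as in (1) for $S=z+u+\mathcal B_0$, and write $\eta=\eta_{l-1}$. Every value $T(\mu,\nu)$ is within distance $\eta$ of $Z_l$. For $l=1$ it belongs to $Z_l$, and for $l>1$ the rows of $W^{(l)}$ have $l_1$-norm at most $1$.

Let $I_j$ be the smallest grid interval containing $T_j(\mu,\mathcal B_{l-1})$. Every point of $I_j$ is within distance $\eta+1/N$ of $I_j^*$. The slopes of $\sigma$ and $\chi_{I_j^*}$ lie in $[0,1]$, so $\sigma-\chi_{I_j^*}$ is $1$-Lipschitz. It is nonpositive on $I_j^*$, and therefore
$$\sigma\le\chi_{I_j^*}+\eta+1/N\quad\text{on }I_j.\tag{12}$$

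Choose the element of $\mathcal A_l$ with base point $\mu$ which puts weight $1$ on $I_j$ for every $j$. Take any element of $\mathcal B_l$, with base point $\nu$. For $\beta_{jJ}>0$ put $\xi_J=T_j(\mu,\nu_{jJ})\in I_j\cap J$. Convexity of $\sigma$, and (12) at the endpoints of $I_j\cap J$, give
$$\sigma(\xi_J)\le\chi_{I_j\cap J}(\xi_J)\le\chi_{I_j^*}(\xi_J)+\eta+1/N .$$
Average with the weights $\beta_{jJ}$. Since $\sum_J\beta_{jJ}\xi_J=T_j(\mu,\nu)$, Jensen's inequality yields
$$\sigma(T_j(\mu,\nu))\le Y_{l,j}\le\chi_{I_j^*}(T_j(\mu,\nu))+\eta+1/N .$$
Now pick $\zeta\in Z_l$ within distance $\eta$ of $T(\mu,\nu)$. For all $j$,
$$\sigma(\zeta_j)-\eta\le Y_{l,j}\le\chi_{I_j^*}(\zeta_j)+2\eta+1/N .$$
Thus $Y_l$ is within distance $\eta_l$ of the box indexed by $\zeta$ in (1), which proves property 2.

**The separator.** Define
$$G(z)=\max_{\mu\in\mathcal A_L}\ \min_{\nu\in\mathcal B_L}\ \langle w_{cc'},Y_L(\mu,\nu)\rangle+b_{cc'}.\tag{13}$$
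Let $z\in x+M(s,t)$ with $x\in X_c^{\rm LP}(\gamma)$, and take $u$ from (10). Then $P_L(z+u+\mathcal B_0)\subseteq P_L(x+B_\infty)$. Property 2 and $\|w_{cc'}\|_1\le1$ give $G(z)\ge\gamma-\eta_L>0$.

Let instead $z\in x'+M(1-s,1-t)$ with $x'\in X_{c'}^{\rm LP}(\gamma)$. By (10) and property 3, there is a single $\nu$ for which the payoff is at most $-\gamma+\eta_L$ for every $\mu$. Hence $G(z)<0$.

**Running time.** Say that a set has size $\omega$ if it is given as a projection of the solution set of a linear system with at most $\omega$ variables and inequalities. The sets $\mathcal A_0,\mathcal B_0$ have size $\omega_0=O(d)$.

If $\mathcal B=\{\nu:A\nu+A'\nu'\le a\text{ for some }\nu'\}$ is nonempty and bounded, linear programming duality gives
$$\max_{\nu\in\mathcal B}\langle w,\nu\rangle\le w_0\iff\exists y\ge0:\quad A^Ty=w,\quad A'^Ty=0,\quad\langle a,y\rangle\le w_0.\tag{14}$$
The two conditions defining $\mathcal A^{jI}$ have this form, with $w$ and $w_0$ affine in $\mu$. Adding them to the system for $\mathcal A_{l-1}$ gives a system of size $O(\omega_{l-1})$ for $\mathcal A^{jI}$.

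Multiply the constant terms of this system by a new variable $\alpha\ge0$. For $\alpha>0$, the result describes $\hat\mu/\alpha\in\mathcal A^{jI}$. For $\alpha=0$ it has the zero solution, and it forces $\hat\mu=0$, because $\hat\mu$ is then a recession direction of the nonempty bounded set $\mathcal A_{l-1}$. These systems, together with $\sum_I\alpha_{jI}=1$ and $\sum_I\hat\mu_{jI}=\mu$ for every $j$, describe $\mathcal A_l$. The same applies to $\mathcal B_l$. So both are polytopes of size $\omega_l=O(nN^2\omega_{l-1})$.

Applying (14) once more turns (13) into a linear program of size $d\cdot(O(nN^2))^L$. The coefficients at each level arise from those at the previous level by sums of polynomially many products of boundedly many numbers. For fixed $L$ their bit length is therefore polynomial, and the program can be built and solved in polynomial time. $\square$

### B.4 Proof of Theorem 4.3

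The recursion (2) is defined for radii of any sign. We use two of its properties, with vector inequalities understood entrywise:
$$|g^{(1)}(z)-g^{(1)}(x)|\le\delta-\delta'\ \Longrightarrow\ F_{cc'}(z;\delta')\ge F_{cc'}(x;\delta),\tag{15}$$
$$F_{c'c}(z;-\delta)=-F_{cc'}(z;\delta).\tag{16}$$
For (15), the assumption says that passing from $(x;\delta)$ to $(z;\delta')$ does not decrease $\underline g^{(1)}$ and does not increase $\overline g^{(1)}$. As $\sigma$ is monotone and $W_\pm\ge0$, the same holds in every layer, and $F_{cc'}$ does not decrease. This argument does not require $\underline g\le\overline g$. For (16), changing the sign of $\delta$ exchanges $\underline g^{(l)}$ and $\overline g^{(l)}$ in every layer. Exchanging $c$ and $c'$ exchanges $(w_{cc'})_+$ and $(w_{cc'})_-$ and negates $b_{cc'}$.

Let $\delta^*=(1-t)\delta^\infty-s\delta^1$ and $G(z)=F_{cc'}(z;\delta^*)$. If $z\in x+M(s,t)$ with $x\in X_c^{\rm IBP}$, then
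$$|g^{(1)}(z)-g^{(1)}(x)|\le s\delta^1+t\delta^\infty=\delta^\infty-\delta^*,$$
and (15) gives $G(z)\ge F_{cc'}(x;\delta^\infty)>0$. If $z\in x'+M(1-s,1-t)$ with $x'\in X_{c'}^{\rm IBP}$, then
$$|g^{(1)}(z)-g^{(1)}(x')|\le(1-s)\delta^1+(1-t)\delta^\infty=\delta^1+\delta^*,$$
and (16) and (15) give $-G(z)=F_{c'c}(z;-\delta^*)\ge F_{c'c}(x';\delta^1)>0$.

Thus $G$ is an $(s,t)$-separator for the sets $V_c=X_c^{\rm IBP}$. By (2), it is computed by a ReLU network with widths $2n_l$ whose hidden layers do not depend on $(c,c')$. Section B.1 now gives all claims, and $s=t=\frac12$ yields (7). $\square$

## C Optimality of the guarantees

All networks in this section have two classes and the form $f=(h,0)$.

### C.1 Proof of Proposition 2.1

Let
$$h(y)=\sigma(\epsilon_\infty+2\eta-y_1)+\sigma\Big(\epsilon_1+2\eta-\sum_iy_i\Big)-\eta.$$
The first pre-activation is at least $2\eta$ on $B_\infty$, and the second is at least $2\eta$ on $B_1$. Both verifiers bound the remaining unit below by $0$, so they certify $h\ge\eta$ on each ball.

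At $y=\big(\epsilon_\infty+2\eta,\frac{\epsilon_1-\epsilon_\infty}{d-1},\dots,\frac{\epsilon_1-\epsilon_\infty}{d-1}\big)$ both units vanish, so $h(y)<0$. The triangle inequality gives $\|y\|_p\le\Upsilon_p+2\eta$. $\square$

### C.2 Proof of Theorem 5.1

(a) By (3), the open $l_p$-neighbourhoods of radius $R_p$ of the sets $X_c$ are pairwise disjoint. Take their indicator functions as scores.

For (b) and (c), we first show that every $z\notin U+U$ admits a network with six hidden units such that $0\in X_1^{\rm IBP}$ and $z\in X_2^{\rm IBP}$. For $i,j\in\{1,\infty\}$, the compact convex sets $B_i$ and $z+B_j$ are disjoint. So there are affine functions $\ell_{ij}$ with $\ell_{ij}\le0$ on $B_i$ and $\ell_{ij}\ge1$ on $z+B_j$. Put
$$h=\sum_i\sigma\Big(1-\sum_j\sigma(\ell_{ij})\Big)-\frac12 .$$
On $B_i$, IBP finds that the $i$-th outer unit equals $1$ and the other is nonnegative, so it certifies $h\ge\frac12$. On $z+B_j$, it finds that both outer units vanish, so it certifies $h=-\frac12$. We take $x=0$ and $x'=z$.

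(b) Choose $z\notin U+U$ with $\|z\|_p<2R$. The point $z/2$ has distance less than $R$ from both $0$ and $z$, and it cannot receive both classes.

(c) By scaling, assume $\epsilon_\infty=1$, and put $m=(1-\tau)k$. Let $u=(\tau k,0,\dots,0)$. Let $v$ have $m$ entries $2$, followed by $d-m$ entries $\frac{k-m}{d-m}$. Then
$$\|v\|_2^2\le4m+k^2/d<r^2 .$$
Moreover $\Sigma_1(u+v)\ge2$, $\Sigma_m(u+v)=k+m$ and $\Sigma_d(u+v)=2k$. By (9), the point $z=(1+\eta)(u+v)$ lies outside $U+U$ for every $\eta>0$. For small $\eta$, the point $y=(1-\eta)u$ satisfies $\|y\|_1<\tau k$ and $\|z-y\|_2<r$. It cannot receive both classes. $\square$

### C.3 Proof of Proposition 5.1

Take a 3-CNF formula with $m$ variables. For $w\in\mathbb R^m$, identify each literal with $w_i$ or $-w_i$ according to its sign, and define
$$\varphi(w)=\sigma\Big(1-\sum_{\text{clauses }D}\sigma\Big(1-\sum_{\ell\in D}\sigma(\ell(w))\Big)\Big).$$
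If $\varphi(w)>0$, then every clause has a literal with $\ell(w)>0$, so the formula is satisfiable. Conversely, if $a\in\{-1,1\}^m$ is a satisfying assignment and $\|w-2a\|_\infty\le1$, then $\varphi(w)=1$.

Let $k=(9m)^{\lceil1/(2\theta)\rceil}$, $\epsilon_1=k$ and $\epsilon_\infty=1$. On inputs consisting of blocks $y^0,\dots,y^{k^2}\in\mathbb R^m$, define
$$h(y)=\varphi(y^0)+\varphi\Big(\frac1k\sum_{i=1}^{k^2}y^i\Big)-\frac12 .$$
This network has three hidden layers and polynomial size, and $1<k<d$.

If the formula is unsatisfiable, then $h\equiv-\frac12$, so $0\in X_2$.

If $a$ is a satisfying assignment, let $x=(2a,\frac2ka,\dots,\frac2ka)$. Both arguments of $\varphi$ equal $2a$ at $x$. A perturbation in $B_\infty$ changes each entry of the first argument by at most $1$, and a perturbation in $B_1$ changes each entry of the second by at most $1$. Hence $x\in X_1$, while $\|x\|_2=\sqrt{8m}<k^\theta$.

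The output of the algorithm at $z=0$ therefore decides satisfiability. $\square$
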